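# Implicit Multifunction Theorems and a Dichotomy for Nearest Points in Lebesgue–Bochner and Orlicz Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study implicit multifunction theorems in which the Clarke coderivative is tested only at nearest or almost nearest points. The main result is a dichotomy for two families of target spaces: $L_q(\mu;E)$, with $1<q<\infty$, $\mu$ σ-finite and $L_q(\mu)$ infinite-dimensional, and $L^M([0,1];E)$, with the Luxemburg norm and $L^M$ reflexive. If such a space is reflexive and Kadec–Klee, then exact nearest points certify metric regularity. Otherwise it contains a Lipschitz hypersurface in which no outside point has a nearest point, and even the test at almost nearest points does not imply local solvability. The second alternative occurs in $L_2([0,1];\mathbb R^2)$ with the maximum norm on $\mathbb R^2$. Thus a question of Borwein and Fitzpatrick has a negative answer in a classical space with its own norm. For an arbitrary Banach target, we show that the test yields the error estimate on prescribed balls exactly when the target is reflexive and Kadec–Klee, if the parameter is the right-hand side. For general parameters it does so exactly when the target is finite-dimensional.

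## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $P$ a set of parameters, and $F:X\times P\rightrightarrows Y$ a multifunction. Solving the inclusion $0\in F(x,p)$ for $x$ produces the implicit multifunction
$$G(p):=\{x\in X\mid 0\in F(x,p)\}.\tag{1}$$
One wants to derive the estimate $\operatorname{dist}(x,G(p))\le\sigma^{-1}\operatorname{dist}(0,F(x,p))$, and hence solvability, from a lower bound $\sigma$ on a coderivative, checked at as few points as possible. In the basic case $F(x,p)=\Phi(x)-p$, this estimate is the metric regularity of $\Phi$.

Such estimates go back to Robinson [1]. Ledyaev and Zhu [2] and Ngai and Théra [3] obtained coderivative criteria in smooth Banach spaces. Lee, Tam and Yen [4] and Huy and Yao [5] worked in Asplund spaces and assumed the metric projection to be inner semicompact. Huy, Kim and Ninh [6] reached general Banach spaces by using the Clarke coderivative. Yang and Xu [7] then proposed a particularly economical test. At each fixed $x$, it involves only almost nearest points and almost norming functionals, and it assumes no compactness. For criteria that use whole neighborhoods in the graph, see [8, 9].

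A test of this kind depends on the supply of nearest points. Lau [10] showed that nearest points in a closed set exist generically if the space is reflexive and Kadec–Klee. Konyagin [11] showed that in every other space some closed set has no nearest points to the points of some open set. This does not settle local questions, for which points arbitrarily close to the set matter. Indeed, Borwein and Fitzpatrick [12] found a reflexive space without the Kadec–Klee property in which nearest points are dense in the boundary of every closed set. Their question whether this holds in all reflexive spaces is recorded as open in [13, Question 1].

We prove that there is no intermediate behavior in $L_q(\mu;E)$ ($1<q<\infty$, $\mu$ σ-finite, $L_q(\mu)$ infinite-dimensional) or in $L^M([0,1];E)$ ($L^M$ reflexive, Luxemburg norm). Either Lau's theorem applies and exact nearest points suffice for metric regularity, or a small Lipschitz perturbation of a linear functional attains its maximum on no ball. In the latter case its level sets contain no nearest points, and the test of [7] does not imply local solvability. Theorem 15 decides between the alternatives in terms of $E$, $\mu$ and $M$.

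We also determine all Banach targets for which the quantitative estimates of [7] are valid (Theorems 7 and 9). In particular, the theorems of [7] need an additional hypothesis when $Y$ is infinite-dimensional.

Section 2 fixes the notation and proves four lemmas. Section 3 treats arbitrary target spaces. Section 4 proves the dichotomy.

## 2. Preliminaries

All Banach spaces are real and nonzero. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere, and $B(y,r)$ for a closed ball of radius $r>0$. We put $\inf\emptyset=+\infty$. A multifunction is *closed* if its graph is closed, and *Lipschitz* if it is Lipschitz for the Hausdorff distance.

For a closed set $A$ and $a\in A$, a vector $v$ belongs to the Clarke tangent cone $T_c(a;A)$ if, whenever $a_n\to a$ in $A$ and $t_n\downarrow0$, there are $v_n\to v$ with $a_n+t_nv_n\in A$. Its polar is $N_c(a;A)$. The Clarke coderivative of a closed $\Phi:X\rightrightarrows Y$ is
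$$D_c^*\Phi(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_c((x,y);\operatorname{gph}\Phi)\}.$$

Fix $r>0$. For $\delta\ge0$ put $J_\delta(y):=\{y^*\in S_{Y^*}\mid\|y\|-\langle y^*,y\rangle\le\delta\}$ and
$$\begin{aligned}\kappa_\delta(\Phi;x,p):=\inf\{\|x^*\|\mid{}& y\in\Phi(x),\ \|y-p\|\le\min\{r,\operatorname{dist}(p,\Phi(x))+\delta\},\\& y^*\in J_\delta(y-p),\ x^*\in D_c^*\Phi(x,y)(y^*)\}.\end{aligned}$$
Given $(x_0,p_0)\in\operatorname{gph}\Phi$ and $\sigma>0$, we consider three statements.

- **(A)** $\lim_{\delta\downarrow0}\kappa_\delta(\Phi;x,p)\ge\sigma$ for all $(x,p)\in B(x_0,r)\times B(p_0,r)$ with $p\notin\Phi(x)$.
- **(N)** $\kappa_0(\Phi;x,p)\ge\sigma$ for the same pairs $(x,p)$.
- **(R)** For all $(x,p)\in B(x_0,r/2)\times B(p_0,r)$ with $\operatorname{dist}(p,\Phi(x))<\min\{r,r\sigma/2\}$,
$$\operatorname{dist}(x,\Phi^{-1}(p))\le\sigma^{-1}\operatorname{dist}(p,\Phi(x)).\tag{2}$$

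Condition (A) is the hypothesis of [7, Corollary 11], and (R) is the estimate asserted in its proof. Condition (N) involves only exact nearest points. Since $\kappa_0\ge\kappa_\delta$, (A) implies (N).

We call $Y$ an *Efimov–Stechkin space* (ES space) if every sequence $v_n\in B_Y$ with $\xi(v_n)\to1$ for some $\xi\in S_{Y^*}$ has a convergent subsequence. If $Y$ is also strictly convex, the whole sequence converges. The ES property passes to closed subspaces. It is equivalent to reflexivity together with the Kadec–Klee property, which says that weak and norm convergence of sequences coincide on $S_Y$ [14].

**Lemma 1.** *Let $\Phi$ be closed and let $\gamma:X\to\mathbb R$ be $t$-Lipschitz. Suppose that $(\hat x,\hat y)$ minimizes $\|y-p\|+\gamma(x)$ on $\operatorname{gph}\Phi$ and that $0<\|\hat y-p\|\le r$. Then $p\notin\Phi(\hat x)$ and $\kappa_0(\Phi;\hat x,p)\le t$.*

*Proof.* The point $\hat y$ is nearest to $p$ in $\Phi(\hat x)$. Clarke's necessary condition and sum rule [15, Sections 2.3–2.4] give
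$$0\in \big(tB_{X^*}\times J_0(\hat y-p)\big)+N_c((\hat x,\hat y);\operatorname{gph}\Phi).$$
Both assertions follow. ∎

**Lemma 2.** *Let $h:Y\to\mathbb R$ and $\theta:Y\to X$ satisfy $\operatorname{Lip}h+\operatorname{Lip}\theta\le L$, and put*
$$\Phi(x):=\{y\mid h(y)\ge\|x-\theta(y)\|\}.\tag{3}$$
*If $y\in\Phi(x)$, $x\ne\theta(y)$ and $x^*\in D_c^*\Phi(x,y)(y^*)$, then $\|y^*\|\le L\|x^*\|$.*

*Proof.* Let $v\in B_Y$, let $(x_n,y_n)\to(x,y)$ in the graph, and let $t_n\downarrow0$. The unit vectors $e_n$ in the direction of $\theta(y_n)-x_n$ converge to the unit vector $e$ in the direction of $\theta(y)-x$. For large $n$,
$$\|x_n+t_nLe_n-\theta(y_n)\|=\|x_n-\theta(y_n)\|-t_nL,$$
so $(x_n+t_nLe_n,y_n+t_nv)\in\operatorname{gph}\Phi$. Thus $(Le,v)$ is a Clarke tangent vector, and $L\langle x^*,e\rangle\le\langle y^*,v\rangle$. Take the infimum over $v$. ∎

The next lemma is a functional form of the device behind Konyagin's example, namely a locally finite family of sets approached along a noncompact sequence.

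**Lemma 3.** *Let $(w_n)$ be a bounded sequence in $Y$ with no convergent subsequence, and let $a>0$. There is a $1$-Lipschitz function $g:Y\to(0,1]$ such that*
$$\liminf_{n\to\infty}g(y+sw_n)=0\qquad\text{for all }y\in Y\text{ and }|s|\ge a.$$

*Proof.* After passing to a subsequence, there is $c>0$ with $\|w_n-w_m\|\ge3c$ for $n\neq m$. Let $H_i:=\operatorname{span}\{w_1,\dots,w_i\}$, and let $Y_0$ be the closure of $\bigcup_iH_i$. Since $H_i$ is finite-dimensional, only finitely many $w_n$ lie within distance $c$ of it. Hence there are $n_1<n_2<\cdots$ and $\varphi_i\in S_{Y_0^*}$ such that $\varphi_i$ vanishes on $H_i$ and $\varphi_i(w_{n_i})\ge c$. In particular, $\varphi_i\to0$ pointwise on $Y_0$.

By the Bartle–Graves theorem [16], the quotient map $\pi:Y\to Y/Y_0$ has a continuous right inverse $b$. The map $\rho(y):=y-b(\pi y)$ is continuous, takes values in $Y_0$, and satisfies $\rho(y+w)=\rho(y)+w$ for $w\in Y_0$. Put
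$$A_i:=\{y\mid|\varphi_i(\rho(y))|\ge ac/2\},\qquad g(y):=\min\Big\{1,\ \inf_i\big(i^{-1}+\operatorname{dist}(y,A_i)\big)\Big\}.$$
This function is $1$-Lipschitz. If $|s|\ge a$, then $y+sw_{n_i}\in A_i$ for large $i$, which gives the required lower limit.

To prove positivity, fix $y$. Choose $\tau>0$ such that $\|\rho(y')-\rho(y)\|<ac/4$ on $B(y,\tau)$, and $i_0$ such that $|\varphi_i(\rho(y))|<ac/4$ for $i\ge i_0$. Then $B(y,\tau)$ misses $A_i$ for $i\ge i_0$, so $g(y)\ge\min\{\tau,1/i_0\}$. ∎

The last lemma combines the category argument of Deville, Godefroy and Zizler [17] with the proof of Lau's theorem in [12].

**Lemma 4.** *Let $Y$ be an ES space, $S\subset X\times Y$ nonempty and closed, and $\gamma_0:X\to[0,\infty)$ continuous. Let $\mathcal L$ be the Banach space of bounded Lipschitz functions on $X$, with norm $\sup|\gamma|+\operatorname{Lip}\gamma$. For a dense set of $\omega=(p,\gamma)\in Y\times\mathcal L$, the function*
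$$f_\omega(x,y):=\|y-p\|+\gamma_0(x)+\gamma(x)$$
*attains its minimum on $S$.*

*Proof.* Give $Y\times\mathcal L$ the sum norm, and put $S_\omega(\delta):=\{z\in S\mid f_\omega(z)\le\inf_Sf_\omega+\delta\}$. Let $U_n$ be the set of $\omega$ such that, for some $\delta>0$, the projection of $S_\omega(\delta)$ to $X$ is covered by finitely many balls of radius $1/n$. Define $V_n$ in the same way with the projection to $Y$. These sets are open, because $S_{\omega'}(\delta/2)\subset S_\omega(\delta)$ when $\|\omega'-\omega\|\le\delta/4$.

To see that $U_n$ is dense, take $\omega=(p,\gamma)$, $a>0$ and $(x_1,y_1)\in S_\omega(a/3)$. Obtain $\omega'$ by subtracting $a\max\{0,1-n\|x-x_1\|\}$ from $\gamma$. This lowers the infimum by at least $2a/3$ and changes nothing outside $B(x_1,1/n)\times Y$. Hence $S_{\omega'}(a/3)$ projects into $B(x_1,1/n)$, while $\|\omega'-\omega\|\le a(1+n)$.

To see that $V_n$ is dense, fix $\gamma$. The function $\psi(p):=\inf_Sf_{(p,\gamma)}$ is $1$-Lipschitz on a reflexive space, so it has a Fréchet subgradient at a dense set of points [18]. Let $\xi\in B_{Y^*}$ be such a subgradient at $p$, and let $\omega=(p,\gamma)$. For a minimizing sequence $(x_i,y_i)$, the numbers $d_i:=\|y_i-p\|$ are bounded. Given $\varepsilon>0$, a sufficiently small $s\in(0,1)$ therefore satisfies, for all $i$,
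$$\psi(p)+s\,\xi(y_i-p)-\varepsilon s\le\psi(p+s(y_i-p))\le f_\omega(x_i,y_i)-sd_i.$$
It follows that $d_i-\xi(p-y_i)\to0$. Either a subsequence of $(y_i)$ tends to $p$, or the ES property applies to $(p-y_i)/d_i$. In both cases $(y_i)$ has a convergent subsequence. Thus $\omega\in V_n$, since otherwise we could choose $(x_i,y_i)\in S_\omega(1/i)$ with the $y_i$ at mutual distances at least $1/n$.

By Baire's theorem, $\bigcap_n(U_n\cap V_n)$ is dense. For $\omega$ in this set every minimizing sequence is totally bounded, and its cluster points are minimizers. ∎

## 3. Implicit Multifunction Theorems

**Theorem 5.** *Let $X$ be a Banach space, $Y$ an ES space, $\Phi:X\rightrightarrows Y$ closed, and $V\subset Y$ open. Suppose that $\kappa_0(\Phi;x,p)\ge\sigma>0$ whenever $x\in B(x_0,r)$ and $p\in V\setminus\Phi(x)$. Then (2) holds for all $x\in B(x_0,r/2)$ and $p\in\overline V$ with $\operatorname{dist}(p,\Phi(x))<\min\{r,r\sigma/2\}$.*

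*Proof.* Fix $p\in\overline V$ and $t\in(0,\sigma)$. Suppose that $\bar x$ and $\alpha$ satisfy
$$\operatorname{dist}(p,\Phi(\bar x))<\alpha\le r,\qquad\|\bar x-x_0\|+\alpha/t\le r.\tag{4}$$
We claim that for every $\beta>0$ there is $\hat x$ with $\|\hat x-\bar x\|<\alpha/t$ and $\operatorname{dist}(p,\Phi(\hat x))<\beta$.

Apply Lemma 4 with $S=\operatorname{gph}\Phi$ and $\gamma_0=t\|\cdot-\bar x\|$. It gives $p'\in V$ and $\gamma\in\mathcal L$ with
$$\|p'-p\|<\beta,\qquad t+\operatorname{Lip}\gamma<\sigma,\qquad\operatorname{dist}(p',\Phi(\bar x))+2\sup|\gamma|<\alpha,$$
and a minimizer $(\hat x,\hat y)$ of $f_{(p',\gamma)}$. Comparison with the points over $\bar x$ yields
$$\|\hat y-p'\|+t\|\hat x-\bar x\|<\alpha.$$
In particular, $\hat x\in B(x_0,r)$ and $\|\hat y-p'\|<r$. If $\hat y\ne p'$, Lemma 1 contradicts the hypothesis. Hence $p'\in\Phi(\hat x)$, and the claim follows.

Now let $x$ be as in the statement, and put $d:=\operatorname{dist}(p,\Phi(x))$. Take $t<\sigma$ and $a$ with $d<a<\min\{r,rt/2\}$. Write $a=\sum_{i\ge0}\alpha_i$ with all $\alpha_i>0$ and $\alpha_0>d$. Starting from $x^0=x$, the claim produces points with
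$$\operatorname{dist}(p,\Phi(x^i))<\alpha_i,\qquad\|x^{i+1}-x^i\|<\alpha_i/t.$$
Condition (4) holds at every step because $r/2+a/t<r$. The limit of $(x^i)$ lies in $\Phi^{-1}(p)$, since $\Phi$ is closed, and its distance from $x$ is at most $a/t$. Let $a\downarrow d$ and $t\uparrow\sigma$. ∎

*Remark 6.* Take $\Phi=F_p:=F(\cdot,p)$, and let $V$ be any open neighborhood of $0$, possibly depending on $p$. Then Theorem 5 estimates the distance to $G(p)$. Unlike the results of [4, 5], it requires neither an Asplund domain nor inner semicompactness. In exchange, it uses the Clarke coderivative, an ES target, and nearest points to all points of $V$. The use of Lau's theorem to produce normals goes back to Borwein and Strojwas [19].

**Theorem 7.** *For a Banach space $Y$, the following are equivalent.*

(a) *$Y$ is an ES space.*

(b) *(N) implies (R) for every closed multifunction from a Banach space to $Y$ and all $x_0,p_0,r,\sigma$.*

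(c) *(A) implies (R) for every closed multifunction from $\mathbb R$ to $Y$ and all $x_0,p_0,r,\sigma$.*

*Proof.* Theorem 5 with $V=\operatorname{int}B(p_0,r)$ gives (a)⇒(b), and (b)⇒(c) is clear.

Suppose that (a) fails. Choose $\xi\in S_{Y^*}$ and $v_n\in B_Y$ with $\xi(v_n)\to1$ and no convergent subsequence. Apply Lemma 3 to $(v_n)$ with $a=1/2$, and put $f:=g/3$. Writing $\tau=4x-2$, define
$$\Phi(0):=Y,\qquad\Phi(x):=\{y\mid\xi(y)\ge\tfrac32+2f(y)+|f(y)-\tau|\}\quad(x\ne0).$$
This multifunction is closed. For $x\ne0$ it has the form (3), with $h=(\xi-2f-\frac32)/4$, $\theta=\frac12+f/4$ and $L=1/2$. Take $x_0=0$, $p_0=0$, $r=1$ and $\sigma=2$.

Let $x\ne0$ and $p\in B_Y$, and put $d:=\frac32+|\tau|-\xi(p)\ge\frac12$. Every $y\in\Phi(x)$ satisfies
$$\|y-p\|\ge\xi(y-p)\ge d+f(y).\tag{5}$$
For each $s>d$, Lemma 3 shows that $p+sv_n\in\Phi(x)$ for some $n$. Thus $\operatorname{dist}(p,\Phi(x))=d$.

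By (5), the points $y$ entering $\kappa_\delta(\Phi;x,p)$ satisfy $0<f(y)\le\delta$. For small $\delta$ this forces $f(y)\ne\tau$, that is, $\theta(y)\neq x$. Lemma 2 then gives $\kappa_\delta(\Phi;x,p)\ge2$, so (A) holds.

Finally, take $x=1/2$ and $p\in B_Y$ with $\xi(p)=3/4$. Then $\operatorname{dist}(p,\Phi(x))=3/4<1$ and $\Phi^{-1}(p)=\{0\}$. Estimate (2) would read $1/2\le3/8$, so (R) fails. ∎

*Remark 8.* This example, like Konyagin's, works at a positive distance from the set. It leaves open whether (A) implies regularity on some smaller neighborhood. Section 4 addresses that question.

**Theorem 9.** *For a Banach space $Y$, the following are equivalent.*

(a) *$Y$ is finite-dimensional.*

(b) *Suppose that $X$ is a Banach space, $F:X\times P\rightrightarrows Y$, $0\in F(x_0,p_0)$, each $F_p$ is closed, and*
$$\lim_{\delta\downarrow0}\kappa_\delta(F_p;x,0)\ge\sigma>0\quad\text{whenever }x\in B(x_0,r)\text{ and }0\notin F(x,p).$$
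*Then $\operatorname{dist}(x,G(p))\le\sigma^{-1}\operatorname{dist}(0,F(x,p))$ whenever $x\in B(x_0,r/2)$ and $\operatorname{dist}(0,F(x,p))<\min\{r,r\sigma/2\}$.*

*Proof.* Assume (a). The function $\varphi:=\operatorname{dist}(0,F_p(\cdot))$ is lower semicontinuous, and the distance is attained when finite. Given $x$ as in (b), take $t<\sigma$ with $\varphi(x)<rt/2$. Ekeland's principle [20] gives a point $\hat x$ that minimizes $\varphi+t\|\cdot-\hat x\|$ and satisfies $\varphi(\hat x)+t\|\hat x-x\|\le\varphi(x)$. Then $\hat x\in B(x_0,r)$ and $\varphi(\hat x)<r$, so Lemma 1 forces $\varphi(\hat x)=0$. Let $t\uparrow\sigma$.

Now let $Y$ be infinite-dimensional. Choose unit vectors $e_n$ at mutual distances at least $1$, so that $\|se_n-te_m\|\ge\frac12\max\{s,t\}$ for $n\ne m$ and $s,t\ge0$. With $X=P=\mathbb R$ and $x_0=p_0=0$, put
$$F(x,p):=\{\lambda_n(x,p)e_n\mid n\ge1\},\qquad\lambda_n(x,p):=|p|+\frac{2|p|}n+\Big|x-\frac{|p|}n\Big|.$$
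We have $\lambda_n\ge|x|+|p|+|p|/n$ and $\lambda_n\to|x|+|p|$. By the separation of the rays, each $F_p$ is closed, and near a point with $y\neq0$ its graph consists of a single curve.

Fix $(x,p)\ne(0,0)$. A point $\lambda_ne_n$ entering $\kappa_\delta(F_p;x,0)$ satisfies $|p|/n\le\delta$. For small $\delta$ this implies $x\ne|p|/n$, so the graph is locally a segment with direction $(1,\pm e_n)$. Consequently,
$$|x^*|=|\langle y^*,e_n\rangle|\ge1-\frac{\delta}{|x|+|p|}.$$
The hypothesis of (b) thus holds with $\sigma=1$, but $G(p)=\emptyset$ for every $p\ne0$. ∎

*Remark 10.* Statement (b) is the assertion of [7, Theorem 3]. The multifunction just constructed is Lipschitz, so it also contradicts Theorems 5, 7 and 9 of [7] as stated. In the proof given there, the Ekeland point changes with $\delta$, whereas the hypothesis takes the limit at a fixed $x$. That proof is valid if the lower bound on $\kappa_\delta$ is assumed uniformly in $x$.

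## 4. A Dichotomy for Nearest Points

To remove nearest points at all distances, we use infinitely many independent sources of noncompactness, one for each scale.

**Definition 11.** A Banach space $Y$ has a *split face* if there are $\xi\in S_{Y^*}$, $\eta\in(0,1)$, linear operators $Q_k:Y\to Y$ with $\|Q_k\|\le1$, and bounded sequences $(w_{k,n})_n$ without convergent subsequences ($k\ge1$), with the following property. For every $k$ and every $u\in B_Y$ with $\xi(u)\ge1-\eta$, there are $s\ge1$ and $u_n\in B_Y$ such that
$$Q_ku_n=sw_{k,n},\qquad Q_ju_n=Q_ju\quad(j\ne k),\qquad\liminf_n\xi(u_n)\ge\xi(u).\tag{6}$$

**Theorem 12.** *Suppose that $Y$ has a split face, and let $\varepsilon>0$.*

(a) *There is $h:Y\to\mathbb R$, with $h-\xi$ bounded and $\varepsilon$-Lipschitz, that attains neither a maximum nor a minimum on any closed ball.*

(b) *Each level set $C$ of $h$ is a Lipschitz graph over $\ker\xi$, and no point of $Y\setminus C$ has a nearest point in $C$.*

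(c) *There are a closed Lipschitz multifunction $\Phi:\ell_2\rightrightarrows Y$ and $(x_0,p_0)\in\operatorname{gph}\Phi$ such that (A) holds with $\sigma=1/2$ for every $r$, but $p_0$ is not interior to the range of $\Phi$.*

*Proof.* We may assume that $\varepsilon\le\eta/4$. Let $g_k$ be given by Lemma 3 for $(w_{k,n})_n$ and $a=1/k$. Define
$$f_k:=\frac{\varepsilon}{3\cdot2^k}\,g_k\circ Q_k,\qquad\theta(y):=(f_k(y))_{k\ge1}\in\ell_2,\qquad h:=\xi+2\sum_{k\ge1}(-1)^kf_k.$$
Each $f_k$ is strictly positive, $\operatorname{Lip}\theta\le\varepsilon/3$, and $\operatorname{Lip}(h-\xi)\le2\varepsilon/3$.

(a) We claim that, for every $c\in B(z,d)$ and every odd $k\ge1/d$,
$$\sup_{y\in B(z,d)}\big(h(y)-\|\theta(y)-\theta(c)\|\big)\ge h(c)+\min\{\eta d/2,\ f_k(c)\}.\tag{7}$$
Write $c=z+du$ with $u\in B_Y$. For $y=z+dv$ with $v\in B_Y$,
$$h(y)-h(c)-\|\theta(y)-\theta(c)\|\ge d(\xi(v)-\xi(u))-2\varepsilon d.$$
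If $\xi(u)<1-\eta$, the supremum of the right side is at least $\eta d/2$.

Otherwise take $s$ and $u_n$ from (6), and put $c_n:=z+du_n$. Then $f_j(c_n)=f_j(c)$ for $j\ne k$. Also $Q_kc_n=Q_kz+dsw_{k,n}$ with $ds\ge1/k$, so $f_k(c_n)\to0$ along a subsequence. With $\Delta_n:=f_k(c)-f_k(c_n)$, we have
$$h(c_n)-h(c)-\|\theta(c_n)-\theta(c)\|=d(\xi(u_n)-\xi(u))+2\Delta_n-|\Delta_n|.$$
Along that subsequence the lower limit is at least $f_k(c)$. This proves (7), so $h$ has no maximum on $B(z,d)$.

For the minimum, write $c=z-du$, take an even $k\ge1/d$, and use the points $z-dv$ and $z-du_n$. The same computations show that $h$ takes a value below $h(c)$ on the ball.

(b) Fix $v_0\in S_Y$ with $\xi(v_0)\ge3/4$. Since $\varepsilon\le1/4$,
$$h(y+tv_0)\ge h(y)+t/2\qquad(y\in Y,\ t\ge0).\tag{8}$$
Thus $C=\{h=\lambda\}$ is the graph, in the direction $v_0$, of a $2\varepsilon$-Lipschitz function on $\ker\xi$. Suppose that $c\in C$ is nearest to $z\notin C$. Then $h-\lambda$ has constant sign on the interior of $B(z,\|z-c\|)$. So $c$ is an extremum of $h$ on this ball, contrary to (a).

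(c) Put $H_x(y):=h(y)-\|x-\theta(y)\|$ and $\Phi(x):=\{H_x\ge0\}$. The graph is closed. Since $H_x-\xi$ is $\varepsilon$-Lipschitz, (8) also holds for $H_x$. Hence $\Phi(x)+2\|x-x'\|v_0\subset\Phi(x')$, and $\Phi$ is Lipschitz with nonempty values. Its range is $\{h\ge0\}$. Choose $p_0$ with $h(p_0)=0$, and put $x_0:=\theta(p_0)$. Then $p_0\in\Phi(x_0)$, while $p_0-tv_0$ lies outside the range for every $t>0$.

To verify (A), fix $x=(x^{(k)})_k\in\ell_2$ and $p\notin\Phi(x)$. Let $d:=\operatorname{dist}(p,\Phi(x))>0$, and fix an odd $k\ge1/d$. We have $H_x\le0$ on $B(p,d)$, and hence $H_x\le2\delta$ on $B(p,d+\delta)$.

Suppose that some $c\in\Phi(x)\cap B(p,d+\delta)$ satisfies $\theta(c)=x$. Then $h(c)\ge0$ and $f_k(c)=x^{(k)}$. Applying (7) on $B(p,d+\delta)$ gives
$$2\delta\ge\min\{\eta d/2,\ x^{(k)}\}>0.$$
The minimum depends only on $(x,p)$, so no such $c$ exists when $\delta$ is small. Lemma 2 with $L=2$ now gives $\kappa_\delta(\Phi;x,p)\ge1/2$. ∎

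We next look for split faces in classical spaces. For a Banach function space $Z$ over a σ-finite measure and a Banach space $E$, let $Z(E)$ be the space of strongly measurable $E$-valued functions $u$ with $\|u(\cdot)\|\in Z$, with its natural norm.

An *Orlicz function* is a convex function $M:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We take $L^M$ over $[0,1]$, with the Luxemburg norm. The unit ball of $L^M(E)$ is then $\{\mathcal I\le1\}$, where
$$\mathcal I(u):=\int_0^1M(\|u(t)\|)\,dt.$$

We use three known facts.

- **(F1)** In a rearrangement-invariant Banach function space on $[0,1]$, such as $L^M$, replacing a function on a set of positive measure by its mean over that set does not increase the norm [21, Chapter 2].
- **(F2)** If $Z$ and $E$ are reflexive, then $Z$ has order continuous norm and $Z(E)^*=Z^*(E^*)$ isometrically [22].
- **(F3)** If $L^M$ is reflexive, then $M(t)/t\to\infty$ and $M$ satisfies the $\Delta_2$ condition at infinity. If $M$ is also strictly convex, then $L^M$ is locally uniformly convex [23], and hence is a strictly convex ES space.

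Rademacher oscillations show how the ES property can fail, as in [24]. If $E$ is not strictly convex, choose $a,b\in E$ with $b\ne0$ and $\|a\|=\|a\pm b\|=1$, and choose $e^*\in S_{E^*}$ with $e^*(a)=1$. Then $e^*(b)=0$. For a Rademacher sequence $(\rho_n)$ on an atomless set of finite positive measure, the functions
$$v_n:=a+\rho_nb\tag{9}$$
satisfy $\|v_n(t)\|=e^*(v_n(t))=1$ on that set, and no subsequence converges in $L_1$.

**Lemma 13.** *Each of the following spaces has a split face.*

(a) *The $\ell_q$-sum of Banach spaces $Y_0,Y_1,\dots$, where $1<q<\infty$ and no $Y_k$ is an ES space.*

(b) *$Z(E)$, where $Z$ is a reflexive rearrangement-invariant space on $[0,1]$, and $E$ fails to be strictly convex or fails to be an ES space.*

(c) *$L^M(E)$, where $L^M$ is reflexive, $M$ is not strictly convex, and $E$ is arbitrary.*

*Proof.* In each case one block, indexed by $0$, is not seen by the operators $Q_k$. It compensates for the change in block $k$.

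(a) Choose $\xi_k\in S_{Y_k^*}$ and $v_{k,n}\in B_{Y_k}$ such that $\xi_k(v_{k,n})\to1$ and $(v_{k,n})_n$ has no convergent subsequence. Let $q'$ be the conjugate exponent. Choose a strictly positive unit vector $(\alpha_k)_{k\ge0}\in\ell_{q'}$ with $\|(\alpha_k)_{k\ge1}\|_{q'}\le1/4$. Put
$$\xi(u):=\sum_{k\ge0}\alpha_k\xi_k(u(k)),\qquad\eta:=\tfrac12,$$
and let $Q_k$ be the coordinate projections. Then $\|\xi\|=1$. For $k\ge1$ choose $\beta_k,\beta_k'>0$ with
$$\beta_k^q+(\beta_k')^q=1,\qquad\alpha_k\beta_k+\alpha_0\beta_k'=(\alpha_k^{q'}+\alpha_0^{q'})^{1/q'}.$$

If $u\in B_Y$ and $\xi(u)\ge1/2$, then $\|u(0)\|\ge1/4$. Hence $b:=(\|u(0)\|^q+\|u(k)\|^q)^{1/q}\ge1/4$. Obtain $u_n$ from $u$ by replacing $u(0)$ with $b\beta_k'v_{0,n}$ and $u(k)$ with $b\beta_kv_{k,n}$. Then $\|u_n\|\le1$, and Hölder's inequality gives $\lim_n\xi(u_n)\ge\xi(u)$. So (6) holds with $w_{k,n}=\beta_kv_{k,n}/4$ and $s=4b$.

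(b) Rescale the norm so that $\|1\|_Z=1$. By (F1), $\|\varphi\|_{L_1}\le\|\varphi\|_Z$. The ball $B_Z$ is weakly compact in $L_1$, and hence uniformly integrable. We can therefore partition $[0,1]$, up to a null set, into nondegenerate intervals $I_0,I_1,\dots$ such that
$$\int_{[0,1]\setminus I_0}|\varphi|\le\tfrac14\qquad(\varphi\in B_Z).$$

There are $e^*\in S_{E^*}$ and simple functions $v_{k,n}:I_k\to B_E$ such that, for each $k$, $e^*(v_{k,n})\to1$ uniformly and no subsequence of $(v_{k,n})_n$ converges in $L_1(I_k;E)$. Indeed, use constant functions if $E$ is not an ES space, and use (9) otherwise. Put
$$\xi(u):=\int_0^1e^*(u(t))\,dt,\qquad\eta:=\tfrac12,\qquad Q_ku:=1_{I_k}u.$$
Again $\|\xi\|=1$.

If $u\in B_Y$ and $\xi(u)\ge1/2$, the mean $b$ of $\|u(\cdot)\|$ over $I_0\cup I_k$ is at least $1/4$. Let $u_n$ equal $bv_{0,n}$ on $I_0$, $bv_{k,n}$ on $I_k$, and $u$ elsewhere. Then $\|u_n\|\le1$ by (F1), and
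$$\lim_n\xi(u_n)-\xi(u)=\int_{I_0\cup I_k}\big(\|u\|-e^*(u)\big)\ge0.$$
So (6) holds with $w_{k,n}=1_{I_k}v_{k,n}/4$ and $s=4b$.

(c) Let $M$ be affine on $[a,b]$, where $0<a<b$, with slope $m>0$. Put $c:=(a+b)/2$. The conjugate $M^*(t):=\sup_{s\ge0}(ts-M(s))$ is finite by (F3). Choose $\ell\in(0,1/4]$ with $\ell M(c)<1$, and then $w>0$ with
$$\tfrac12M(w)+\ell M(c)=1.$$
Let $m'$ be a subgradient of $M$ at $w$, and put $\Delta:=\ell(M(c)-M(a))\in(0,1)$. Choose $\tau\in(0,1/4)$ with
$$\tau M(b)\le\Delta/2,\qquad\tau M^*(2m)\le\Delta/4.$$
Take disjoint intervals $R$, $I_0$, $T$ in $[0,1]$ of lengths $1/2$, $\ell$, $\tau$. Partition $T$, up to a null set, into nondegenerate intervals $I_k$ ($k\ge1$), and put $Q_ku:=1_{I_k}u$.

Fix $e\in S_E$ and $e^*\in S_{E^*}$ with $e^*(e)=1$. Let $\omega$ equal $m$ on $I_0\cup T$, $m'$ on $R$, and $0$ elsewhere. Define
$$\zeta(u):=\int\omega\,e^*(u),\qquad K:=\int M^*(\omega),\qquad D_u:=M(\|u\|)-\omega\,e^*(u)+M^*(\omega).$$
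Young's inequality gives $D_u\ge0$, and for $u\in B_Y$ we have
$$\zeta(u)=\mathcal I(u)+K-\int D_u.\tag{10}$$

Given $v:T\to E$ with $\int_TM(\|v\|)\le\Delta$, let $\tilde v$ be its extension by $we$ on $R$, by $s_0e$ on $I_0$, and by $0$ elsewhere. Here $s_0\in[a,c]$ is determined by
$$\ell M(s_0)=\ell M(c)-\int_TM(\|v\|).$$
Then $\mathcal I(\tilde v)=1$. Moreover, $D_{\tilde v}$ vanishes outside $T$, and also wherever $v$ takes its value in $[a,b]e$. Taking $v=be$ in (10) shows that $\|\zeta\|=1+K$. Put
$$\xi:=\frac{\zeta}{1+K},\qquad\eta:=\frac{\Delta}{8(1+K)}.$$

Let $u\in B_Y$ satisfy $\xi(u)\ge1-\eta$. By (10), $\int D_u\le\Delta/8$. Young's inequality $2m\|u\|\le M(\|u\|)+M^*(2m)$ gives $M(\|u\|)\le2D_u+M^*(2m)$ on $T$. Therefore
$$\int_TM(\|u\|)\le\Delta/2.$$
Let $(\rho_{k,n})_n$ be a Rademacher sequence on $I_k$, and put $w_{k,n}:=1_{I_k}\big(c+\frac{b-a}2\rho_{k,n}\big)e$. Let $v_n$ equal $w_{k,n}$ on $I_k$ and $u$ on $T\setminus I_k$. Then $\int_TM(\|v_n\|)\le\Delta$, so $u_n:=\tilde v_n$ is defined. We have $\mathcal I(u_n)=1\ge\mathcal I(u)$ and $D_{u_n}\le D_u$. Hence $\zeta(u_n)\ge\zeta(u)$ by (10), and (6) holds with $s=1$. ∎

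The following permanence property is known in various forms; see [22, 25]. We include the short proof.

**Lemma 14.** *Let $Z$ be a Banach function space over a σ-finite measure $\mu$, and suppose that $Z$ is a strictly convex ES space. Let $E$ be an ES space. If $E$ is strictly convex or $\mu$ is purely atomic, then $Z(E)$ is an ES space.*

*Proof.* By (F2), a functional of norm one is given by some $\xi\in Z^*(E^*)$. Let $u_n$ lie in the unit ball, with $\int\langle\xi,u_n\rangle\,d\mu\to1$. Then $\int\|\xi\|\|u_n\|\,d\mu\to1$, so $\|u_n(\cdot)\|$ converges in $Z$ to the unique point $\varphi\in B_Z$ at which $\|\xi(\cdot)\|$ attains its norm. By uniqueness, $\varphi=0$ almost everywhere on $\{\xi=0\}$.

Pass to a subsequence that is dominated by an element of $Z$ and satisfies, almost everywhere,
$$\|u_n(t)\|\to\varphi(t),\qquad\|\xi(t)\|\|u_n(t)\|-\langle\xi(t),u_n(t)\rangle\to0.$$
For almost every $t$, the sequence $(u_n(t))$ is then relatively compact. It converges if $E$ is strictly convex. If $\mu$ is purely atomic, a diagonal subsequence converges almost everywhere. Order continuity gives convergence in $Z(E)$. ∎

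**Theorem 15.** *Let $E$ be a Banach space. Let $Y$ be one of the spaces in the table, and let $(*)$ be the corresponding condition.*

| Space $Y$ | Condition $(*)$ |
|---|---|
| $L_q(\mu;E)$, with $1<q<\infty$, $\mu$ σ-finite and $\dim L_q(\mu)=\infty$ | $E$ is an ES space, and $E$ is strictly convex or $\mu$ is purely atomic |
| $L^M(E)$, with $L^M$ reflexive and the Luxemburg norm | $M$ is strictly convex and $E$ is a strictly convex ES space |
| $Z(E)$, with $Z$ a strictly convex rearrangement-invariant ES space on $[0,1]$ | $E$ is a strictly convex ES space |

*Then each of the following statements is equivalent to $(*)$.*

(a) *$Y$ is reflexive and has the Kadec–Klee property.*

(b) *(N) implies (R) for every closed multifunction from a Banach space to $Y$.*

(c) *For every closed Lipschitz $\Phi:\ell_2\rightrightarrows Y$, (A) implies that $\Phi^{-1}(p)\ne\emptyset$ for all $p$ near $p_0$.*

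(d) *For every nonempty closed set $C\ne Y$, at least one point of $Y\setminus C$ has a nearest point in $C$.*

(e) *Every Lipschitz function $Y\to\mathbb R$ attains its maximum on at least one closed ball.*

*If $(*)$ fails, then $Y$ has a split face and all conclusions of Theorem 12 hold.*

*Proof.* Lemma 14 gives $(*)$⇒(a), in view of (F3) and the uniform convexity of $L_q(\mu)$. Theorem 7 gives (a)⇒(b). Taking $x=x_0$ in (R) gives (b)⇒(c).

By Lau's theorem [10], (a) implies that the points with a nearest point in $C$ are dense in $Y$. Hence (a)⇒(d). To prove (d)⇒(e), let $h$ be a nonconstant Lipschitz function, and take $\inf h<\lambda<\sup h$. If $c$ is nearest in $C=\{h\ge\lambda\}$ to $z\notin C$, then $h\le\lambda\le h(c)$ on $B(z,\|z-c\|)$.

By Theorem 12, a split face contradicts both (c) and (e). It remains to find one when $(*)$ fails. For the second and third rows, apply parts (b) and (c) of Lemma 13.

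For the first row, a partition into sets $\Omega_0,\Omega_1,\dots$ of positive measure identifies $Y$ with the $\ell_q$-sum of the spaces $L_q(\Omega_k;E)$. Such partitions exist because $L_q(\mu)$ is infinite-dimensional. If $E$ is not an ES space, then no summand is, since each contains $E$ isometrically. Otherwise $E$ is not strictly convex and $\mu$ is not purely atomic. Choose the partition so that every $\Omega_k$ contains an atomless set of finite positive measure. The functions (9), normalized, show that no summand is an ES space. In both cases Lemma 13(a) applies. ∎

*Remark 16.* The Lau–Konyagin theorem characterizes (a) by the existence of nearest points to a *dense set* of points. In the spaces of Theorem 15, a *single* outside point for each closed set is enough. Statement (e) is a nonlinear counterpart of James's theorem, in which linear functionals are replaced by Lipschitz functions. Some restriction on $Y$ is necessary, since the space constructed in [12] satisfies (d) but not (a). The case $E=\mathbb R$ shows that a reflexive Orlicz space on $[0,1]$ with the Luxemburg norm satisfies (d) exactly when $M$ is strictly convex.

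**Corollary 17.** *Let $E$ be a finite-dimensional normed space that is not strictly convex, let $1<q<\infty$, and let $Y=L_q([0,1];E)$. Then $Y$ is reflexive, and the following hold.*

(a) *$Y$ contains a closed Lipschitz hypersurface in which no outside point has a nearest point.*

(b) *There is a closed Lipschitz multifunction $\ell_2\rightrightarrows Y$ that satisfies (A) but whose range is not a neighborhood of $p_0$.*

(c) *There is a bounded Lipschitz function $\varphi:Y\to\mathbb R$ such that $\varphi+\lambda\|\cdot-z\|^s$ has no minimizer for any $z\in Y$, $\lambda>0$ and $s>1$.*

*Proof.* Parts (a) and (b) follow from Theorems 15 and 12. For (c), take $\varphi=\arctan\circ h$, with $h$ from Theorem 12. A minimizer $c\ne z$ would minimize $h$ on $B(z,\|c-z\|)$, which is impossible. The point $z$ is not a minimizer either. By (8), $\varphi(z-tv_0)$ decreases at a linear rate for small $t>0$, whereas $\lambda t^s=o(t)$. ∎

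*Remark 18.* For $q=2$ and $E=\mathbb R^2$ with the maximum norm, $Y$ is isomorphic to Hilbert space, and its norm is the familiar control cost
$$\|u\|=\Big(\int_0^1\max\{|u_1(t)|,|u_2(t)|\}^2\,dt\Big)^{1/2}.$$
In this space, part (a) answers [13, Question 1] negatively, part (b) shows that [7, Corollary 11] fails even in its local form, and part (c) gives a proximal mapping with empty domain. With any strictly convex norm on $\mathbb R^2$ instead, exact nearest points suffice for metric regularity by Theorem 15.
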